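# Action Coverage Is a Shared Cost in Offline Multitask Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider offline reinforcement learning (RL) on $T$ low-rank MDPs of rank $d$ and horizon $H$ that share an unknown representation from a class $\Phi$. Each task supplies $n$ trajectories from an unknown behavior policy that gives every action probability at least $1/\omega$. We obtain task-averaged suboptimality

$$\widetilde O\left(H^2\sqrt{\frac{C}{n}\Big(\min\{d,\log|\Psi|\}+\frac{\omega\log|\Phi|}{T}\Big)}\right)$$

plus a term of order $1/n$ that involves neither $|\Phi|$ nor $|\Psi|$. Here $C$ is the relative condition number and $\Psi$ is an optional class of next-state embeddings. In earlier guarantees, $\omega$ also multiplies the task-specific complexity. We prove a lower bound that matches the leading term up to logarithms when $\omega\ge H$, and we show that a lower-order term is necessary.

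## 1 Introduction

Offline data from related tasks can be pooled to learn a common representation. Ishfaq et al. (2024) formalized this for low-rank MDPs (Agarwal et al., 2020). Their main theorem shows that the algorithm MORL competes, on average over tasks, with all policies of bounded relative condition number.

Their bound also depends on the action-coverage parameter $\omega$, which is at least the number of actions. With a known representation this parameter is unnecessary, because the features say how to extrapolate from frequent actions to rare ones (Zanette et al., 2021). It is therefore a cost of not knowing the representation, and one may hope that tasks can share it. The existing bounds do not show this. The bound for MORL eventually increases with $T$, and even a sharp analysis of pooled maximum likelihood charges each task $\omega\log|\Psi|$.

**Our contributions.** We work under the assumptions of Theorem 3.3 of Ishfaq et al. (2024).

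- We give an algorithm whose leading error term contains $\omega$ only through $\omega\log|\Phi|/T$. With enough tasks, this term equals the rate for a known representation. The algorithm needs neither the behavior policies nor the class $\Psi$.
- We prove that the leading term is optimal up to logarithms, jointly in all parameters, when $\omega\ge H$.
- We show that the leading term alone cannot be a valid bound at every sample size.

| Method | Trajectories per task for average error $\epsilon$ |
|---|---|
| MORL (Ishfaq et al., 2024) | $C\big[(\omega^2d^2(\omega+d^2)H^2+d^3H^4)G+\omega^2dH^4G/T\big]/\epsilon^2$ |
| CPPO on each task (Uehara and Sun, 2022) | $CH^4\omega d(L_\Psi+L_\Phi)/\epsilon^2$ |
| Theorem 3.3(b) | $CH^4\omega(L_\Psi+L_\Phi/T)/\epsilon^2$ |
| **Theorem 3.3(a)** | $CH^4(\min\{d,L_\Psi\}+\omega L_\Phi/T)/\epsilon^2+CH^8d^7\omega^3/\epsilon$ |
| **Lower bound, Theorem 4.1** | $CH^4(\min\{d,L_\Psi\}+\omega L_\Phi/T)/\epsilon^2$ |

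*Table 1. Here $L_\Phi=\log|\Phi|$, $L_\Psi=\log|\Psi|$ and $G=L_\Phi+TL_\Psi$. Other logarithms are omitted. For CPPO, $H$ stands for the effective horizon.*

## 2 Preliminary

**Episodic MDP.** An MDP has state space $\mathcal S$, finite action space $\mathcal A$, horizon $H\ge2$, fixed initial state $s_1$, kernels $P_h$ and known rewards $r_h\in[0,1]$. We write
$$(P_hf)(s,a)=\int f\,dP_h(\cdot|s,a),\qquad (\pi q)(s)=\sum_a\pi_h(a|s)q(s,a),$$
where the step of the policy is clear from context.

**Definition 2.1 (Realizing features).** A feature sequence $\xi$ *realizes* an MDP if $P_hf=\xi_h^\top\theta_h(f)$ for linear maps $\theta_h$ satisfying $\|\theta_h(f)\|_2\le\sqrt d$ whenever $0\le f\le1$.

### 2.1 Offline Multitask RL

Task $t\in[T]$ has kernels $P^t_h(s'|s,a)=\langle\phi_h^*(s,a),\mu_h^t(s')\rangle$ and its own rewards. The value of $\pi$ in this task is $V_t^\pi$. We observe $n\ge4$ trajectories from a Markov behavior policy $b_t$ with $b_{t,h}(a|s)\ge1/\omega$. All $nT$ trajectories are independent. The learner knows $\omega$ but not $b_t$. Its output $(\hat\pi_t)$ is compared with policies $(\pi_t)$ through
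$$\mathrm{SubOpt}=\frac1T\sum_{t=1}^T\big(V_t^{\pi_t}-V_t^{\hat\pi_t}\big).$$

## 3 Upstream Offline Multitask Representation Learning

### 3.1 Algorithm Design

Each candidate representation proposes one policy per task. Every representation then challenges this proposal by evaluating it on held-out data. We return the proposal whose worst evaluation is highest.

Divide the rewards by $H$, so that the value $J(\pi)$ lies in $[0,1]$. Split each task's data into four folds of $N=\lfloor n/4\rfloor$ trajectories. For a large absolute constant $c_0$, set
$$\ell=c_0\log\frac{2nHdT\omega}{\delta},\quad L=\log|\Phi|+\ell,\quad \iota=d\ell^2,$$
$$\rho=\frac1{H^3d^2\ell^3},\quad M=\frac\iota\rho,\quad \tau^2=\frac1{4\omega^3M^2}.$$
Let $m=\min\{d,\log(e|\Psi|)\}$, with $m=d$ if no $\Psi$ is given. Let $\mathcal L$ consist of the integer powers of two in $[1/\omega,2n]$.

**Stopping.** Given $\chi_h:\mathcal S\times\mathcal A\to[0,1]$ with $\chi_H=0$, the *stopped process* continues after step $h$ with probability $\chi_h(s_h,a_h)$. Denote its value by $J(\pi;\chi)$, and its probability of stopping before step $H$ by $p(\pi)$. Then $J(\pi)-p(\pi)\le J(\pi;\chi)\le J(\pi)$.

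**Fitted Q-evaluation (FQE).** We use FQE in forward form. Its inputs are a fold, a policy, features $\xi_h$, sets $K_h$, a ridge $\nu$ and functions $\chi_h$. For weights $\alpha_h\in\mathbb R^N$, write $\alpha_h[f]=\sum_i\alpha_{h,i}f(s^i_{h+1})$. Starting from $\alpha_{0,i}=1/N$, compute for $h<H$
$$\Lambda_h=\nu I+\sum_i(1_{K_h}\xi_h\xi_h^\top)(s_h^i,a_h^i),\quad x_h=\alpha_{h-1}[\pi(\chi_h\xi_h)],\quad \alpha_{h,i}=(1_{K_h}\xi_h)(s_h^i,a_h^i)^\top\Lambda_h^{-1}x_h.$$
The outputs are an estimate and a variance proxy:
$$\hat J=\sum_{h=1}^H\alpha_{h-1}[\pi r_h],\qquad \Gamma=\frac1N+\sum_{h<H}\|x_h\|^2_{\Lambda_h^{-1}}.$$
*Plain FQE* means $\xi=\phi$, $K_h=\mathcal S\times\mathcal A$ and $\nu=\ell$, with $\chi$ from Step 1 below.

**Algorithm 1.** For every $\phi\in\Phi^{H-1}$ and $\lambda\in\mathcal L$, run Steps 1–2 on each task. Then run Steps 3–5 on each task for every challenger $\phi'\in\Phi^{H-1}$.

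1. **Stopping rule (fold 1).** Let $\Lambda_h^{(1)}=\ell I+\sum_i\phi_h\phi_h^\top(s_h^i,a_h^i)$, and set
$$\chi_h=\Big(1-\tau^{-2}\|\phi_h\|^2_{(\Lambda^{(1)}_h)^{-1}}\Big)_+,\qquad F(\pi)=J(\pi;\chi)-p(\pi).$$
Thus $F+1$ is the stopped value when $r_H$ is increased by one.

2. **Proposal (fold 2).** Put $\beta=\ell\lambda\omega$. Let $\Pi$ contain the policies
$$\pi_h(a|s)\propto\exp\big(n\omega(r_h+\chi_h\phi_h^\top w_h)(s,a)\big),\qquad\|w_h\|_2\le50Hd^2(1+\beta).$$
Choose $\hat\pi\in\Pi$ maximizing $F^-(\pi)-\beta\Gamma(\pi)$, with $\Gamma$ from plain FQE and $F^-$ as follows.
   - If $m=d$, then $F^-$ is the plain FQE estimate of $F+1$, minus $1+\sqrt{\iota H\Gamma}$.
   - Otherwise, keep at each step the valid kernels $\langle\phi_h,\mu\rangle$, $\mu\in\Psi$, whose log-likelihood is within $\log|\Psi|+\ell$ of the best. Then $F^-$ is the minimum of $F$ over these models. If some step has no valid kernel, choose $\hat\pi$ arbitrarily.

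3. **Filter (fold 3).** Let $\psi_h=(\phi_h,\phi_h')\in\mathbb R^{2d}$. Let $G_h$ be $I/(\omega d)$ plus the sum of $\psi_h\psi_h^\top$ over the remaining step-$h$ samples. While some remaining sample has $\|\psi_h\|^2_{G_h^{-1}}>\rho$, delete it and update $G_h$. Finally set $K_h=\{(s,a):\|\psi_h(s,a)\|^2_{G_h^{-1}}\le\rho\}$.

4. **Main score (fold 4).** Run FQE for $\hat\pi$ with features $\psi$, sets $K_h$, ridge $1/(\omega d)$ and continuation probabilities $\chi_h1_{K_h}$. Call the outputs $\hat J',\Gamma'$, and set $S^a=\hat J'-\lambda\Gamma'$.

5. **Fallback score (fold 4).** Run plain FQE for $\hat\pi$ to obtain $\alpha$ and $\hat J$. With spans taken over coordinate functions, define
$$\mathcal V_h=\{\hat\pi q:q\in\mathrm{span}(r_h,\chi_h\psi_h),\ 0\le q\le1\},\qquad\mathcal Q_h=\{q\in\mathrm{span}(\psi_h):0\le q\le1\}.$$
Let $R_h(q,V)=\sum_i(q(s_h^i,a_h^i)-V(s^i_{h+1}))^2$ and
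$$S^b=\hat J+\sum_{h<H}\inf_{V\in\mathcal V_{h+1},\,q\in\mathcal Q_h}\Big\{\alpha_{h-1}[\hat\pi(\chi_hq)]-\alpha_h[V]+\frac{R_h(q,V)-\inf_{q'\in\mathcal Q_h}R_h(q',V)}\lambda\Big\}.$$
The task's score is $S_t=\max\{S^a,S^b-2H\iota/\lambda\}$.

Return the proposals of the pair $(\phi,\lambda)$ maximizing
$$\mathrm{LCB}(\phi,\lambda)=\min_{\phi'}\frac1T\sum_tS_t-\frac H\lambda\Big(\frac2\omega+\frac LT\Big).$$

### 3.2 Theoretical Result on Upstream Task

**Assumption 3.1 (Realizability).** The finite class $\Phi$ contains every $\phi_h^*$, and its members satisfy $\|\phi(s,a)\|_2\le1$. Every $\mu=\mu_h^t$ satisfies $\|\int f\mu\|_2\le\sqrt d$ for $0\le f\le1$. If a finite class $\Psi$ is given, it contains every $\mu_h^t$ and its members obey the same normalization.

**Definition 3.2 (Relative condition number).** For comparators $(\pi_t)$, let
$$C_t=\max_h\sup_v\frac{\mathbb E_{\pi_t}(v^\top\phi^*_h(s_h,a_h))^2}{\mathbb E_{b_t}(v^\top\phi^*_h(s_h,a_h))^2},\qquad\bar C=\frac1T\sum_tC_t.$$
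Constants lie in the span of $\phi_h^*$, so $C_t\ge1$. Ishfaq et al. (2024) use $C^*=\max_tC_t\ge\bar C$.

**Theorem 3.3.** *Under Assumption 3.1, each statement below holds with probability at least $1-\delta$, simultaneously for all comparators, including history-dependent ones.*

*(a) For an absolute constant $c$, Algorithm 1 satisfies*
$$\mathrm{SubOpt}\le c\,\ell H^2\sqrt{\frac{\bar C}n\Big(m+\frac{\omega L}T\Big)}+\frac{c\,\ell^{10}H^8d^7\omega^3\bar C}n.$$

*(b) If $\Psi$ is given, pessimism over a pooled likelihood confidence set satisfies*
$$\mathrm{SubOpt}\le H^2\sqrt{\frac{3\omega\bar C\log(2H|\Phi||\Psi|^T/\delta)}{nT}}.$$

Part (a) is our main result. Once $T\gtrsim\omega\log|\Phi|/m$, its leading term is $\widetilde O(H^2\sqrt{\bar Cm/n})$. Even for $T=1$, it replaces the product $\omega d\log(|\Phi||\Psi|)$ in the bound for CPPO by the sum $m+\omega\log|\Phi|$.

Part (b) is a short sharpening of the CPPO argument, included for small $n$. It is smaller, by a factor of order $\sqrt{\omega d}$, than the third term alone of the bound for MORL.

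**Remark 3.4.** These are statistical results. Algorithm 1 enumerates representations, and we make no claim of computational efficiency. The exponents in the second term of (a) are not optimized.

**Proof outline.** Concatenated features realize a task whenever either half is correct. The FQE error is then a martingale plus a small ridge bias, so it averages out over tasks. This is why $\omega$ is paid at rate $1/(nT)$.

The difficulty is that a wrong challenger can make some state-action pairs impossible to evaluate. The filter discards these pairs. The usual one-step back inequality bounds the resulting loss only by a term of order $\sqrt{\omega CM/n}$, which would undo the gain. Lemma C.2 steps back twice and shows that the loss is harmless. Finally, the fallback score covers the few tasks on which a challenger's filter fails. This keeps $\log|\Phi|$ out of the second term.

## 4 Lower Bounds

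**Theorem 4.1.** *There are absolute constants $c,c_1>0$ with the following property. Let $d\ge6$, $\omega\ge H$ and $c_1\le C\le2^{H/4}$. For integers $k_1,k_2\ge1$, put $D=\min\{d,k_2\}+\omega k_1/T$, and suppose $n\ge H^2CD$. There are classes with $|\Phi|\le2^{k_1}$ and $|\Psi|\le2^{k_2}$ such that every learner has an instance on which optimal comparators satisfy $C_t\le C$ and*
$$\mathbb E\,\mathrm{SubOpt}\ge cH^2\sqrt{CD/n}.$$
*This holds even if the behavior policies are known.*

In this range, and to leading order, about $\omega\log|\Phi|/m$ tasks are therefore necessary and sufficient to match a known representation.

**Proposition 4.2.** *There is an absolute $c>0$ such that, if $\omega\ge6$ and $n\sqrt T\le c\omega$, every learner has an instance with $H=3$, $d=4$ and $|\Phi|=|\Psi|=2$ on which $\mathbb E\,\mathrm{SubOpt}\ge1/100$ against comparators with $C_t\le2$.*

For $T\asymp\omega$ and $n\asymp\sqrt\omega$, the first term of Theorem 3.3(a) tends to zero as $\omega$ grows. Hence its second term cannot be deleted.

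## 5 Related Work

**Multitask RL.** Cheng et al. (2022) study online multitask learning in low-rank MDPs. Bose et al. (2024) study offline transfer to a target task. Kausthubh and Bharadwaj (2025) analyze multitask fitted Q-iteration under all-policy concentrability.

**Offline RL and low-rank MDPs.** We use the likelihood confidence sets of Uehara and Sun (2022), whose action-coverage parameter involves only the comparator, and the one-step back idea of Agarwal et al. (2020) and Uehara et al. (2022). Penalizing mean features over log-linear policies follows Zanette et al. (2021). The fallback score is a form of Bellman-consistent pessimism (Xie et al., 2021). Huang and Cheng (2026) obtain near-optimal online rates for low-rank MDPs, and our stopping rule resembles their uncertainty marks. Waiting states in lower bounds appear in Domingues et al. (2021).

**Evaluation and selection.** Martingale analysis of linear FQE appears in Duan et al. (2020). Building a joint function class from two candidates is the idea behind the tournaments of Xie and Jiang (2021) and Liu et al. (2025); see also van der Laan et al. (2026). Our filter is the outlier removal procedure of Dunagan and Vempala (2004).

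**Comparison to Ishfaq et al. (2024).** Theorem 3.3 strengthens their upstream policy guarantee without adding assumptions. We do not revisit their model-estimation bound or their downstream results.

## 6 Conclusion

To leading order, tasks with a common representation share both the cost of identifying it and the cost of rare actions. The optimal lower-order term, the horizon dependence for $\omega<H$, and an oracle-efficient algorithm remain open.

## A Notations

Constants in $O(\cdot)$ are absolute and independent of $c_0$, so we may take $\ell$ larger than any of them. We have $|\mathcal L|\le\ell$. Task indices are omitted when a single task is under discussion. We take comparators to be Markov, since every policy has a Markov counterpart with the same state-action marginals.

For $\phi=\phi^*$, define
$$\Sigma_h=\ell I+N\mathbb E_b\phi^*_h\phi_h^{*\top},\qquad\Sigma_h^\circ=I/d+N\mathbb E_b\phi^*_h\phi_h^{*\top}.$$
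Let $\mathsf d_h[g]$ be the expectation of $g(s_h)$ times the indicator that the $\chi$-stopped process under $\pi$ reaches step $h$. Put
$$\bar x_h=\mathsf d_h[\pi(\chi_h\phi_h^*)],\quad\gamma_0=N^{-1/2},\quad\gamma_h=\|\bar x_h\|_{\Sigma_h^{-1}},\quad\bar\Gamma(\pi)=\sum_{h=0}^{H-1}\gamma_h^2.$$
Define $\Gamma^\circ\ge\bar\Gamma$ in the same way with $\Sigma_h^\circ$.

For any FQE run, let
$$\hat\theta_h(f)=\Lambda_h^{-1}\sum_i(1_{K_h}\xi_h)(s_h^i,a_h^i)f(s_{h+1}^i).$$
Then $\alpha_h[f]=x_h^\top\hat\theta_h(f)$ and $\|\alpha_h\|_2\le\|x_h\|_{\Lambda_h^{-1}}$. If $\xi$ realizes the task, the *regression error* on a class of functions is $\sup_f\|\hat\theta_h(f)-\theta_h(f)\|^2_{\Lambda_h}$.

For a run with features $\xi$ and continuation probabilities $\chi$, let
$$\mathcal F_h(\pi)=\{\pi q:q\in\mathrm{span}(1,r_h,\chi_h\xi_h),\ \|q\|_\infty\le2\}.$$
Here $q$ ranges over a ball in a normed space of dimension at most $2d+2$. Hence $\mathcal F_h(\pi)$ has a sup-norm $1/n$-net of size $e^{O(d\ell)}$, as do $\mathcal V_h$ and $\mathcal Q_h$. So does $\bigcup_{\pi\in\Pi}\mathcal F_h(\pi)$, because $w_h\mapsto\pi_h(\cdot|s)$ is $2n\omega$-Lipschitz in $\ell_1$.

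Let $\mathcal E$ be the event that the following hold for $\phi=\phi^*$ and all $t,h,\lambda$.

- **(E1)** The Gram matrices of $\phi_h^*$ with ridge $\ell$ on folds 1, 2 and 4 lie between $\Sigma_h/2$ and $2\Sigma_h$.
- **(E2)** On folds 2 and 4, plain FQE has regression error at most $\iota$ on $\bigcup_{\pi\in\Pi}\mathcal F_{h+1}(\pi)$.
- **(E3)** If $m<d$, Step 2 keeps the true kernel, and every kept kernel has $N\mathbb E_b\mathrm{TV}^2\le3(\log|\Psi|+\ell)$. Here TV is its total variation distance from the truth.

Lemmas E.1, E.2 and E.4 give $\mathbb P(\mathcal E)\ge1-\delta/4$. For (E2), first condition on fold 1.

## B Proof of Multitask Offline Representation Learning

### B.1 Supporting Lemmas

The following lemmas are proved in Appendix C.

**Lemma B.1 (The correct proposal is good).** On $\mathcal E$, the proposal $\hat\pi$ of $(\phi^*,\lambda)$ satisfies, for every task and comparator,
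$$F(\hat\pi)-37\lambda\omega\bar\Gamma(\hat\pi)\ge J(\pi_t)-O\Big(\frac{\ell\lambda\omega HC_t}n+\frac{\ell mH}{\lambda\omega}+\frac{HdC_t}{n\tau^2}\Big).$$

**Lemma B.2 (No proposal is overrated).** With probability at least $1-\delta/4$, every $(\phi,\lambda)$ and its proposals satisfy $\mathrm{LCB}(\phi,\lambda)\le T^{-1}\sum_tJ_t(\hat\pi_t)$.

**Lemma B.3 (The correct proposal survives).** On $\mathcal E$, outside an event of probability $\delta/2$, every $\lambda\in\mathcal L$ and the proposals of $(\phi^*,\lambda)$ satisfy
$$\mathrm{LCB}(\phi^*,\lambda)\ge\frac1T\sum_t\big[F_t(\hat\pi_t)-37\lambda\omega\bar\Gamma_t(\hat\pi_t)\big]-O\Big(\frac H{\lambda\omega}+\frac{HL}{\lambda T}+\frac{\omega M}n\Big).$$

### B.2 Proof of Theorem 3.3

**(a)** Put $\Delta=m/\omega+L/T$. The three lemmas give, for every $\lambda\in\mathcal L$,
$$\frac{\mathrm{SubOpt}}H\le O\Big(\ell H\Big(\frac{\lambda\omega\bar C}n+\frac\Delta\lambda\Big)+\frac{Hd\omega^3M^2\bar C}n\Big).$$
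If $\omega\bar C\Delta\ge n$, the claim is trivial. Otherwise $\lambda_*=\sqrt{n\Delta/(\omega\bar C)}$ satisfies $1/\omega\le\Delta\le\lambda_*\le n$. Choose $\lambda\in\mathcal L\cap[\lambda_*,2\lambda_*]$ and substitute $M=H^3d^3\ell^5$.

**(b)** Let $B=\log(2H|\Phi||\Psi|^T/\delta)$. At each step, keep the valid tuples in $\Phi\times\Psi^T$ whose pooled log-likelihood is within $B$ of the best. By Lemma E.4, with probability at least $1-\delta$ the truth is kept and every kept tuple has $\sum_t\mathbb E_{b_t}\mathrm{TV}_{t,h}^2\le3B/n$. Output the policies maximizing the smallest average value over kept models.

For bounded $g$ and $h\ge2$, the function $P_{h-1}g$ is linear in $\phi^*_{h-1}$. Hence
$$\mathbb E_{\pi_t}g(s_h)\le\sqrt{C_t\mathbb E_{b_t}(P_{h-1}g)^2}\le\sqrt{C_t\mathbb E_{b_t}g(s_h)^2}.$$
The outer inequality also holds for $h=1$. Taking $g=\pi_t\mathrm{TV}_{t,h}$ gives $\mathbb E_{\pi_t}\mathrm{TV}_{t,h}\le(\omega C_t\mathbb E_{b_t}\mathrm{TV}_{t,h}^2)^{1/2}$. Pessimism, the simulation identity and Cauchy–Schwarz now yield
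$$\mathrm{SubOpt}\le\max_{\text{kept}}\frac HT\sum_t\sum_{h<H}\mathbb E_{\pi_t}\mathrm{TV}_{t,h}\le H(H-1)\sqrt{\frac{3\omega\bar CB}{nT}}.$$
The slack between $H(H-1)$ and $H^2$ permits an approximate maximizer. ∎

## C Proof of Supporting Lemmas in Appendix B

### C.1 Stability of FQE

Let $U_h=\pi(r_h+\chi_hP_hU_{h+1})$ be the stopped value function for arbitrary bounded rewards. Applying $\alpha_{h-1}$ to this equation and summing over $h$ gives, for any features,
$$\hat J-U_1(s_1)=\sum_{h<H}\big(\alpha_h[U_{h+1}]-\alpha_{h-1}[\pi(\chi_hP_hU_{h+1})]\big).\tag{1}$$
If $\xi$ realizes the task, this becomes
$$\hat J-U_1(s_1)=\sum_{h<H}x_h^\top(\hat\theta_h-\theta_h)(U_{h+1}).\tag{2}$$

**Lemma C.1.** Suppose $\xi$ realizes the task, $A_h/2\preceq\Lambda_h\preceq2A_h$, and $\|\xi_h\|^2_{A_h^{-1}}\le\eta$ wherever $\chi_h>0$. Suppose the regression error on each $\mathcal F_{h+1}(\pi)$ is at most $Z$, with $16H^2\eta Z\le1$. Define $\bar x_h$ and $\bar\Gamma$ using $\xi,\chi$ and $A_h$. Then $\bar\Gamma/6\le\Gamma\le6\bar\Gamma$.

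*Proof.* Fix $h$ and $y$ with $\|y\|_{A_h}=1$. Apply (2) to the reward $\chi_h\xi_h^\top y/\sqrt\eta$ at step $h$, with zero reward elsewhere. Each resulting $U_j$ belongs to $\mathcal F_j(\pi)$, so
$$|y^\top(x_h-\bar x_h)|\le\sqrt{\eta ZH\Gamma}.$$
Thus $\sum_h\|x_h-\bar x_h\|^2_{A_h^{-1}}\le\Gamma/16$. It follows that $\Gamma\le4\bar\Gamma+\Gamma/4$ and $\bar\Gamma\le4\Gamma+\Gamma/8$. ∎

On $\mathcal E$, the lemma applies to plain FQE with $\phi^*$, on folds 2 and 4 and for all $\pi\in\Pi$. Take $A_h=\Sigma_h$, $\eta=2\tau^2$ and $Z=\iota$.

### C.2 Proof of Lemma B.1

**Accuracy of $F^-$.** For every $\pi\in\Pi$, we claim
$$F-O\big(\ell\sqrt{mH\Gamma^\circ}\big)\le F^-\le F.\tag{3}$$
If $m=d$, this follows from (2), (E2) and $\Gamma\le6\Gamma^\circ$.

Otherwise the upper bound follows from (E3). For the lower bound, take a kept model with maps $\tilde\theta_h$ and stopped value functions $\tilde U_h\in[0,2]$ for the rewards defining $F+1$. The simulation identity gives
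$$F-\tilde F=\sum_{h<H}\bar x_h^\top(\theta_h-\tilde\theta_h)(\tilde U_{h+1}).$$
By (E3), the squared $\Sigma_h^\circ$-norm of the second factor is at most $12(\log|\Psi|+\ell)+16=O(m\ell)$. Cauchy–Schwarz proves (3).

**The class $\Pi$ is rich enough.** Let $\mathrm{Ent}(\pi)$ be the expected sum of action entropies along the stopped process. Since $|\mathcal A|\le\omega$, it lies in $[0,H\omega]$. For $y=(y_h)_{h<H}$, define
$$D(y)=\max_\pi\Big\{F(\pi)+\frac{\mathrm{Ent}(\pi)}{n\omega}-\sum_hy_h^\top\bar x_h(\pi)\Big\},$$
where the maximum is over all Markov policies. Backward induction shows that the maximizer $\pi^y$ has the softmax form of Step 2. Its parameters are $w_h=\theta_h(U^y_{h+1})-y_h$, where $U^y$ is the entropy-regularized value. Differentiating the log-sum-exp recursion gives $\nabla_{y_h}D=-\bar x_h(\pi^y)$.

The function $D(y)+\sum_h\|y_h\|^2_{\Sigma_h^\circ}/(28\beta)$ is therefore differentiable and coercive. At a minimizer, $y_h=14\beta(\Sigma_h^\circ)^{-1}\bar x_h(\pi^y)$. Hence $\|y_h\|_2\le14\beta d$ and $\|U_h^y\|_\infty\le2+H(1+14\beta d)$. Since $\|\theta_h(f)\|_2\le2\sqrt d\|f\|_\infty$, the policy $\pi^\circ=\pi^y$ belongs to $\Pi$.

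For every vector $x$,
$$-y_h^\top x+\|y_h\|^2_{\Sigma_h^\circ}/(28\beta)\ge-7\beta\|x\|^2_{(\Sigma_h^\circ)^{-1}},$$
with equality at $x=\bar x_h(\pi^\circ)$. Consequently
$$F(\pi^\circ)-7\beta\Gamma^\circ(\pi^\circ)\ge F(\pi_t)-7\beta\Gamma^\circ(\pi_t)-H/n.\tag{4}$$

**The comparator.** For every $v$,
$$v^\top\bar x_h(\pi_t)\le\mathbb E_{\pi_t}|v^\top\phi_h^*|\le\sqrt{C_t/N}\,\|v\|_{\Sigma_h^\circ}.$$
Thus $\Gamma^\circ(\pi_t)\le HC_t/N$. Also $F(\pi_t)\ge J(\pi_t)-2p(\pi_t)$, and (E1) gives
$$p(\pi_t)\le\frac2{\tau^2}\sum_{h<H}\mathbb E_{\pi_t}\|\phi_h^*\|^2_{\Sigma_h^{-1}}\le\frac{2HdC_t}{N\tau^2}.$$

By Lemma C.1, the choice of $\hat\pi$, and (3),
$$F(\hat\pi)-\tfrac\beta6\bar\Gamma(\hat\pi)\ge F^-(\pi^\circ)-\beta\Gamma(\pi^\circ)\ge F(\pi^\circ)-7\beta\Gamma^\circ(\pi^\circ)-O(\ell^2mH/\beta).$$
Combine this with (4), the comparator bounds and $\beta/6\ge37\lambda\omega$. ∎

### C.3 Proof of Lemma B.2

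Suppose at least one of $\phi,\phi'$ equals $\phi^*$. Then $\psi$ realizes the task, with $\theta_h$ padded by zeros. Condition on folds 1–3.

**Main score.** Let $J'=J(\hat\pi;\chi1_K)$, with value functions $U'_h\in[0,1]$. For the run in Step 4, equation (2) reads
$$\hat J'-J'=\sum_{h<H}\sum_i\alpha_{h,i}\big(U'_{h+1}(s^i_{h+1})-P_hU'_{h+1}(s_h^i,a_h^i)\big)-\frac1{\omega d}\sum_{h<H}x_h^\top\Lambda_h^{-1}\theta_h(U'_{h+1}).$$
The weights $\alpha_h$ and the norm $\|x_h\|_{\Lambda_h^{-1}}$ are determined before the states $s^i_{h+1}$ are drawn. Each ridge term has absolute value at most
$$\frac{\|x_h\|_{\Lambda_h^{-1}}}{\sqrt\omega}\le\frac\lambda2\|x_h\|^2_{\Lambda_h^{-1}}+\frac1{2\lambda\omega}.$$
Applying Hoeffding's lemma conditionally at each step gives
$$\mathbb E\exp\big(\pm\lambda(\hat J'-J')-\lambda^2\Gamma'\big)\le e^{H/\omega}.\tag{5}$$

**Fallback score.** Define
$$Z_h=\sup_{V\in\mathcal V_{h+1},\,q\in\mathcal Q_h}\Big\{\frac14\sum_i\big(b(q-P_hV)^2\big)(s_h^i)-R_h(q,V)+R_h(P_hV,V)\Big\}.$$
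Fix $q,V$ and put $u=q-P_hV\in[-1,1]$. One sample contributes $X=u^2+2u(P_hV-V(s_{h+1}))$ to $R_h(q,V)-R_h(P_hV,V)$. Hoeffding's lemma gives
$$\mathbb E[e^{-X}|s_h]\le\mathbb E[e^{-u^2/2}|s_h]\le e^{-(bu^2)(s_h)/4}.$$
Passing to $1/n$-nets changes $Z_h$ by $O(1)$. Summing over the nets yields
$$\mathbb E\big[e^{Z_h}\mid\text{fold 4 up to the states }s^i_h\big]\le e^\iota.\tag{6}$$

In the infimum defining $S^b$, choose $V=U_{h+1}$ and $q=P_hU_{h+1}$, where $U$ is the $\chi$-stopped value of $\hat\pi$. The excess squared loss is at most $Z_h$. By (1), $S^b\le J(\hat\pi;\chi)+\sum_hZ_h/\lambda$.

**Union bound.** Stopping only lowers values, so (5) and (6) imply
$$\mathbb Ee^{\lambda(S_t-J_t(\hat\pi_t))}\le e^{H/\omega}+e^{-H\iota}\le e^{2H/\omega}.$$
For fixed $(\phi,\lambda)$ and $\phi'=\phi^*$, these variables are independent across tasks. Thus
$$\lambda\sum_t\big(S_t-J_t(\hat\pi_t)\big)\le2HT/\omega+HL$$
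except with probability $e^{-HL}$. Take a union bound over the $|\Phi|^{H-1}|\mathcal L|$ pairs. ∎

### C.4 Two-Step Back Lemma

Fix $\phi=\phi^*$, $\lambda$, a challenger and a task. All population quantities refer to the proposal $\pi=\hat\pi$.

**Lemma C.2.** There are events $\mathcal R_h$, $h<H$, determined by this task's data and depending on the challenger only through $(\phi'_h,\phi'_{h+1})$, such that $\mathbb P(\mathcal R_h^c)\le e^{-H\iota}$. On $\mathcal E\cap\bigcap_h\mathcal R_h$,
$$\Gamma'\le18\omega\bar\Gamma,\qquad J'\ge F-\lambda\omega\bar\Gamma-\frac H{\lambda\omega}-\frac{\omega M}N.$$

*Proof.* **The filter.** Each deletion multiplies $\det G_h$ by at most $1-\rho$. Hence at most $2d\log(1+2N\omega d)/\rho$ samples are deleted. All remaining samples lie in $K_h$.

Apply Lemma E.3 on fold 3 to intersections of at most two halfspaces in the coordinates of $\psi_h\psi_h^\top$. This class has VC dimension $O(d^2)$. Except with probability $e^{-H\iota}/3$, the lemma holds with additive error $B=O(d^2\ell+H\iota)$, and $\rho B\le1/2$. In particular,
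$$N\mathbb P_b\big((s_h,a_h)\notin K_h\big)\le O(d\ell/\rho)+B\le M.\tag{7}$$

Put $\Sigma_h'=I/(\omega d)+N\mathbb E_b1_{K_h}\psi_h\psi_h^\top$. If $\|v\|_{G_h}=1$, then $(v^\top\psi_h)^2\le\rho$ on $K_h$. Integrate the count bound for the sets $K_h\cap\{(v^\top\psi_h)^2>u\}$ over $u\in[0,\rho]$. This gives $1\le2\|v\|^2_{\Sigma'_h}+\rho B$. Therefore $\Sigma_h'\succeq G_h/4$, and
$$\|\psi_h\|^2_{(\Sigma_h')^{-1}}\le4\rho\quad\text{on }K_h.\tag{8}$$

Condition on folds 1–3. By Lemma E.1, the Gram matrix of Step 4 lies between $\Sigma_h'/2$ and $2\Sigma_h'$, except with probability $4de^{-1/(40\rho)}\le e^{-H\iota}/3$. By Lemma E.2, that run has regression error $O(H\iota)$ on its class $\mathcal F_{h+1}(\pi)$, except with probability $e^{-H\iota}/3$.

Let $\mathcal R_h$ be the intersection of these three events. Since $H^3\rho\iota\le1/\ell$, Lemma C.1 gives $\Gamma'\le6\bar\Gamma'$ on $\bigcap_h\mathcal R_h$. Here $\bar\Gamma'$ and $\bar x_h'$ are defined using $\psi$, $\chi1_K$ and $\Sigma'$.

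**One step back.** For bounded $g\ge0$, put $\|g\|_h^2=N\mathbb E_bg(s_h)^2+\ell d\|g\|_\infty^2$. For $h\ge2$, Jensen's inequality gives $\|\theta_{h-1}(g)\|_{\Sigma_{h-1}}\le\|g\|_h$. Since $\mathsf d_h[g]=\bar x_{h-1}^\top\theta_{h-1}(g)$,
$$\mathsf d_h[g]\le\gamma_{h-1}\|g\|_h.\tag{9}$$
This also holds for $h=1$, because $s_1$ is fixed.

For $\|v\|_{\Sigma_h'}=1$, take $g=\pi(1_{K_h}|v^\top\psi_h|)$. Action coverage and (8) give $\|g\|_h^2\le\omega+4\rho\ell d\le2\omega$. Thus $v^\top\bar x_h'\le\mathsf d_h[g]\le\sqrt{2\omega}\,\gamma_{h-1}$. It follows that $\bar\Gamma'\le3\omega\bar\Gamma$, proving the first claim.

**Two steps back.** Let $g_h=\pi1_{K_h^c}$. Then
$$J(\pi;\chi)-J'\le\sum_{h<H}\mathsf d_h[g_h],\qquad N\mathbb E_bg_h(s_h)\le\omega M,$$
where the second inequality uses (7). The term $h=1$ is at most $\omega M/N$.

For $h\ge2$, put $f=P_{h-1}g_h$ and $\kappa=1/(\omega^2M)$. We have
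$$\mathsf d_h[g_h]=\mathsf d_{h-1}[\pi(\chi_{h-1}f)],\qquad f\le\min\{f,\kappa\}+f^2/\kappa.$$

For the small part, let $g'=\pi\min\{f,\kappa\}$. Action coverage at step $h-1$ gives
$$N\mathbb E_bg'(s_{h-1})^2\le\omega\kappa N\mathbb E_bf=\omega\kappa N\mathbb E_bg_h(s_h)\le1.$$
Also $\ell d\kappa^2\le1$. By (9), $\mathsf d_{h-1}[g']\le\sqrt2\,\gamma_{h-2}$.

For the large part, note that $\|g_h\|_h^2\le2\omega M$. Wherever $\chi_{h-1}>0$, (E1) and the definition of $\chi$ give
$$\frac{f^2}\kappa\le\frac{2\omega M}\kappa\|\phi^*_{h-1}\|^2_{\Sigma_{h-1}^{-1}}\le4\omega^3M^2\tau^2(1-\chi_{h-1})=1-\chi_{h-1}.$$
Summed over $h$, the large parts therefore contribute at most $p(\pi)$. Altogether,
$$J(\pi;\chi)-J'\le\frac{\omega M}N+p(\pi)+\sqrt2\sum_{h=0}^{H-1}\gamma_h.$$
Finish with $\sqrt2\,\gamma_h\le\lambda\omega\gamma_h^2+1/(\lambda\omega)$. ∎

### C.5 Proof of Lemma B.3

Let $\phi=\phi^*$. We first bound the two scores from below.

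**Main score.** Put $X_t=\lambda(J'-\hat J')-\lambda^2\Gamma'$. Call a task *regular* if all its events $\mathcal R_h$ hold. On $\mathcal E$, Lemma C.2 gives for regular tasks
$$S^a=J'-2\lambda\Gamma'-\frac{X_t}\lambda\ge F-37\lambda\omega\bar\Gamma-\frac H{\lambda\omega}-\frac{\omega M}N-\frac{X_t}\lambda.\tag{10}$$

**Fallback score.** Let $Y_h$ be the regression error of plain FQE on $\mathcal V_{h+1}$, using fold 4. For admissible $q,V$ and $u=q-P_hV$, we have
$$\begin{aligned}
\alpha_{h-1}[\hat\pi(\chi_hu)]&\ge-\lambda\omega\|\alpha_{h-1}\|_2^2-\frac1{4\lambda}\sum_i(bu^2)(s_h^i),\\
R_h(q,V)-\inf_{q'}R_h(q',V)&\ge\frac14\sum_i(bu^2)(s_h^i)-Z_h,\\
\big|\alpha_{h-1}[\hat\pi(\chi_hP_hV)]-\alpha_h[V]\big|&\le\lambda\omega\|x_h\|^2_{\Lambda_h^{-1}}+\frac{Y_h}{4\lambda\omega}.
\end{aligned}$$
The first line uses $(\hat\pi|u|)^2\le\omega\,bu^2$, and the second uses $P_hV\in\mathcal Q_h$. The third also bounds each term of (1). Hence, on $\mathcal E$, every task satisfies
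$$S^b\ge J(\hat\pi;\chi)-3\lambda\omega\Gamma-\frac1\lambda\sum_h(Z_h+Y_h)\ge F-18\lambda\omega\bar\Gamma-\frac{3H\iota+\sum_hW_{t,h}}\lambda,\tag{11}$$
where $W_{t,h}=(Z_h+Y_h-3\iota)_+$.

**Summing over tasks.** For fixed $(\lambda,\phi')$, different tasks are independent. Each of the following statements holds for all $(\lambda,\phi')$ except with probability $\delta/6$.

1. *At most $6L/\iota$ tasks are irregular.* The probability that $\mathcal R_h$ fails in at least $k$ tasks is at most $(Te^{-H\iota})^k\le e^{-kH\iota/2}$. Take $k=6L/(H\iota)$ and a union bound over the $H|\Phi|^2|\mathcal L|$ relevant choices.

2. *For every $h$, $\sum_tW_{t,h}=O(L)$.* By (6) and Lemma E.2, $\mathbb P(W_{t,h}>cu)\le2e^{-\ell-u}$ for an absolute $c$ and all $u\ge0$. Thus $\mathbb E\exp(\sum_tW_{t,h}/(2c))\le(1+2e^{-\ell})^T\le e$. These variables depend on the challenger only through $(\phi'_h,\phi'_{h+1})$, so the same union bound applies.

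3. *For every set $I$ of at most $6L/\iota$ tasks, $\sum_{t\notin I}X_t\le TH/\omega+(H+1)L$.* Apply (5) and Markov's inequality. There are at most $(T+1)^{6L/\iota}\le e^L$ sets and $|\Phi|^{H-1}|\mathcal L|$ pairs $(\lambda,\phi')$.

Use (10) on regular tasks and (11) on irregular ones. Including the offset $2H\iota/\lambda$, the irregular tasks cost in total
$$\frac{5H\iota\cdot6L/\iota+O(HL)}\lambda=O(HL/\lambda).$$
Summing and dividing by $T$ proves the lemma. ∎

## D Proof of the Lower Bounds

In this section rewards are unnormalized and notation is local. Features are probability vectors over *latent symbols*, and each symbol emits a distribution over next states. The normalization in Assumption 3.1 is then automatic. Unused coordinates are zero.

### D.1 Proof of Theorem 4.1

**Construction.** The actions are stay, quit, $+$ and $-$. The states include $s_1$, absorbing states $g,z$, waiting states $o_1,\dots,o_p$, and calibration states $y_u$ for $u\in[p]\times\{\pm\}$. The reward is one at $g$ and zero elsewhere.

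The symbols $\mathsf G,\mathsf Z,\mathsf O,\mathsf Y$ emit $g$, $z$, a uniform waiting state and a uniform calibration state, respectively. There are also $2p$ test symbols $\mathsf T_u$. Set
$$\phi(s_1,\cdot)=\tfrac14(\mathsf G+\mathsf Z+\mathsf O+\mathsf Y),\quad\phi(g,\cdot)=\mathsf G,\quad\phi(z,\cdot)=\mathsf Z,\quad\phi(y_u,\cdot)=\mathsf T_u,$$
$$\phi(o_i,\text{stay})=\mathsf O,\quad\phi(o_i,\text{quit})=(1-\tfrac1H)\mathsf Z+\tfrac1H\mathsf Y,\quad\phi(o_i,\pm)=(1-\tfrac1H)\mathsf O+\tfrac1H\mathsf T_{(i,\pm)}.$$

For $\Delta\le1/4$, consider two families indexed by signs $\sigma$.

- **Family A.** Take $p=\min\{\lfloor(d-4)/2\rfloor,k_2\}$. In task $t$ at step $h$, the symbol $\mathsf T_{(i,\pm)}$ emits $g$ with probability $\frac12\pm\Delta\sigma_{t,h,i}$ and $z$ otherwise. Here $|\Phi|=1$ and $|\Psi|=2^p$. Put $D'=p$.
- **Family B.** Take $p=1$. Both test symbols emit a uniform state among $x_1,\dots,x_{k_1}$. In every task,
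$$\phi_h(x_i,\pm)=(\tfrac12\pm\Delta\sigma_{h,i})\mathsf G+(\tfrac12\mp\Delta\sigma_{h,i})\mathsf Z.$$
The other actions at $x_i$ have feature $(\mathsf G+\mathsf Z)/2$. Here $|\Phi|=2^{k_1}$ and $|\Psi|=1$. Put $D'=\omega k_1/T$.

One family has $D'=\Omega(D)$, so it suffices to prove the bound with $D'$.

Fix an integer $0\le j\le H/4$, to be chosen below. The behavior policy takes each of $\pm$ with probability $1/\omega$ everywhere. At waiting states it quits with probability $1/2$ through step $j+1$ and with probability $1/H$ afterwards, and otherwise stays. Elsewhere it splits the remaining probability evenly. A large $c_1$ forces $H\ge32$, so every action has probability at least $1/\omega$.

**Optimal actions.** Let $R_h$ be the best return after a test symbol is drawn at step $h$. It equals $(\frac12+\Delta)(H-h)$ in family A and $(\frac12+\Delta)(H-h-1)_+$ in family B. From a waiting state, a test symbol is ever drawn with probability at most $1-(1-1/H)^H\le3/4$. Thus $V^*_{h+1}(o_i)\le3R_h/4$ and $V^*_{h+1}(y_u)\le R_h$.

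The better of $\pm$ has value $(1-1/H)V^*_{h+1}(o_i)+R_h/H$, so it is optimal. For $h\le H/2$, both $R_h$ and $V^*_{h+1}(o_i)$ are $\Omega(H)$. Staying therefore has optimality gap $\Omega(1)$, and quitting has gap $\Omega(H)$.

**Coverage.** At step $h\ge2$, the behavior policy has mass at least $1/4$ on each of $g,z$ and mass $\Theta(2^{-\min\{j,h-2\}})$ on waiting states. Its mass on calibration states is $\Omega(2^{-j}/H^2)$. Hence
$$\mathbb E_b(v^\top\phi)^2\gtrsim v_{\mathsf G}^2+v_{\mathsf Z}^2+2^{-j}\Big(v_{\mathsf O}^2+\frac1{pH^2}\sum_uv_{\mathsf T_u}^2\Big).$$
For the optimal policy, the second moment is at most a constant times this expression without the factor $2^{-j}$. The only exception is the calibration mass at step 2, which is the same under both policies. The policies also have the same features at step 1. Thus $C_t=O(2^j)$. Choose $j$ so that $2^j=\Theta(C)$ and $C_t\le C$.

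**Information.** Let $\mathcal I=\{h:j+4\le h\le H/2\}$, so $|\mathcal I|\ge H/8$. At these steps, calibration states and the states $x_i$ have total behavior mass $O(1/(CH^2))$. Flipping one sign at such a step changes the data law by KL divergence at most
$$O\Big(\frac{n\Delta^2}{Cp}\Big(\frac1{H^2}+\frac1{\omega H}\Big)\Big)\quad\text{in A},\qquad O\Big(\frac{nT\Delta^2}{CH^2\omega k_1}\Big)\quad\text{in B}.$$
Both are $O(n\Delta^2/(CH^2D'))$. Take $\Delta=c'H\sqrt{CD'/n}$ with $c'$ small enough that $\Delta\le1/4$ and the divergence is at most $1/2$. Under independent uniform signs, Pinsker's inequality shows that any estimator of one such sign errs with probability at least $1/4$.

**From sign errors to suboptimality.** Fix a task and an output policy. The law of its history before absorption does not depend on $\sigma$. Estimate the sign at $(h,i)$ by the likelier of the actions $\pm$ at $o_i$ in family A, or at $x_i$ in family B. Let $e_h$ be the fraction of wrong estimates at step $h$.

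Let $q$ be the probability of quitting at a waiting state by step $H/2$, and let $q_h$ be the probability of staying at one at step $h$. Put $\zeta=Hq+\sum_{h\le H/2}q_h$. The policy's suboptimality $\mathrm{Reg}$ is its expected sum of optimality gaps, so $\mathrm{Reg}\gtrsim\zeta$. At each step $2\le h\le H/2$, it is waiting with probability at least $1/8-q$.

Fix $h\in\mathcal I$. In family A, the policy plays a wrong sign with probability at least $(e_h/8-2q-q_h)/2$, at gap at least $\Delta$. In family B, it plays a suboptimal action at some $x_i$ with probability at least $(e_h/8-2q-q_{h-1})/(2H)$, at gap at least $\Delta H/2$. In both cases,
$$\mathrm{Reg}\ge\frac\Delta4\Big(\frac18\sum_{h\in\mathcal I}e_h-2\zeta\Big).$$
Together with $\mathrm{Reg}\gtrsim\zeta$, this gives $\mathrm{Reg}\gtrsim\Delta\sum_{h\in\mathcal I}e_h$. Averaging over signs, data and tasks gives $\mathbb E\,\mathrm{SubOpt}\gtrsim\Delta H$. ∎

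### D.2 Proof of Proposition 4.2

The initial state moves uniformly to $x$ or to one of the absorbing states $g,z$. The only reward is one at $g$ at step 3. There are two actions, safe and risky. At $x$, safe has feature $(3\mathsf G+5\mathsf Z)/8$. Behavior is uniform away from $x$.

Under representation 0, risky has feature $(\mathsf G+\mathsf Z)/2$ at $x$ and behavior probability $3/(2\omega)$. The comparator plays risky.

Under representation 1, risky has its own symbol, and the tasks are drawn independently. With probability $1/4$, a task is *lucky*: the symbol emits $g$, and risky has behavior probability $3/\omega$. Otherwise the symbol emits $z$, and risky has behavior probability $1/\omega$. The comparator plays safe. Both comparators have $C_t\le2$.

The law of one trajectory under representation 1 differs from that under representation 0 by $O(1/\omega)$ in total variation. This difference averages to zero over luck. In the expansion of the $n$-fold product, the linear term therefore vanishes. The laws of the full dataset differ by $O(Tn^2/\omega^2)$.

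Let $p_t$ be the output probability of risky at $x$. Under representation 0, the loss is $(1-p_t)/24$. Under representation 1, it is $p_t(3/8-1_{\text{lucky}})/3$. Conditioning on one task's luck changes the data law by $O(n/\omega)$, so the latter loss has expectation at least $\mathbb Ep_t/24-O(n/\omega)$.

The two expected average losses thus sum to at least $1/24-O(Tn^2/\omega^2+n/\omega)$. For small $c$, one of them is at least $1/100$. ∎

## E Auxiliary Lemmas

**Lemma E.1 (Covariance).** For fixed $K$ and $\xi\in\mathbb R^k$, let $\Lambda$ be the ridge Gram matrix of $N$ i.i.d. samples and let $\Sigma=\mathbb E\Lambda$. If $\|\xi\|^2_{\Sigma^{-1}}\le\eta$ on $K$, then $\Sigma/2\preceq\Lambda\preceq2\Sigma$ except with probability $2ke^{-1/(10\eta)}$.

*Proof.* After whitening, the centered summands have norm at most $\eta$ and total variance at most $\eta$. Apply the matrix Bernstein inequality (Tropp, 2012) at deviation $1/2$. ∎

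**Lemma E.2 (Regression).** Suppose $\xi$ realizes the task, $K$ is fixed and $0<\nu\le\ell$. Consider a fixed class of functions bounded by 2 with a sup-norm $1/n$-net of size $e^{O(d\ell)}$. For every $u\ge0$, its regression error is $O(d\ell+u)$ except with probability $e^{-u}$.

*Proof.* Condition on the pairs $(s_h^i,a_h^i)$. For fixed $f$, the residuals $f(s^i_{h+1})-P_hf(s_h^i,a_h^i)$ are independent, centered and bounded by 4. The norm $\|\hat\theta_h(f)-\theta_h(f)\|_{\Lambda_h}$ is at most $4\sqrt{\nu d}$ plus the length of their projection onto a subspace of dimension at most $2d$. By Hoeffding's inequality on a $1/2$-net of its unit sphere, the squared length is $O(d+u)$ except with probability $e^{-u}$. Take a union bound over the function net. Moving to a net point changes the length by at most $2\sqrt N/n$. ∎

**Lemma E.3 (Relative deviations; from Boucheron et al., 2005, Theorem 5.1).** Consider $N$ i.i.d. samples and a class of sets of VC dimension $D\ge1$. With probability at least $1-e^{-u}$, for every set in the class, each of its sample count and expected count is at most twice the other plus $O(D\log(2N)+u)$.

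**Lemma E.4 (Likelihood).** Let $\mathcal P$ be a finite class of tuples of step-$h$ kernels, one per task, that contains the truth. Suppose each task has $N$ samples, and put $B=\log|\mathcal P|+u$. With probability at least $1-2e^{-u}$, the tuples with log-likelihood within $B$ of the maximum include the truth and all satisfy $N\sum_t\mathbb E_{b_t}\mathrm{TV}^2\le3B$.

*Proof.* Let $R$ be a tuple's log-likelihood ratio against the truth, and let $A=N\sum_t\mathbb E_{b_t}(1-\int\sqrt{PP^*})$. Then $\mathbb Ee^R\le1$ and $\mathbb Ee^{R/2+A}\le1$. With the stated probability, every tuple has $R\le B$ and $R/2+A\le B$. The first inequality keeps the truth. A kept tuple has $R\ge-B$, and hence $A\le3B/2$. Finally, $\mathrm{TV}^2\le2(1-\int\sqrt{PP^*})$. ∎
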